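# Necessary and sufficient conditions for a monotone stopping region in the optimal stopping of diffusion bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undiscounted optimal stopping of a one-dimensional diffusion with unit volatility, pinned at $0$ at time $T$. The bridge is determined by a potential $U$, assumed smooth and bounded below, with derivatives of polynomial growth. Rewards are continuous functions of the state with at most exponential growth. We prove that the stopping region expands with time for every non-decreasing reward if and only if two quantities measured at the pinning level are monotone. The drift must be non-increasing in time, and a rate describing the chance of staying below that level must be non-decreasing in time. For convex $U$ the first condition implies the second, but in general it does not. The stopping region expands for all rewards if and only if $U$ is even and the second condition holds. Only the Brownian bridge has this property at every pinning point.

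## 1. Introduction

This paper asks which diffusion bridges have an optimal stopping region that expands with time whatever the reward. We consider a diffusion with drift $\alpha(x)$ and unit volatility, conditioned to be at $0$ at time $T$. The bridge depends on $\alpha$ only through the potential $U=(\alpha'+\alpha^2)/2$. For a bridge $X$ from $0$ to $0$ of length $r$, let $\beta(r)$ be its initial drift and let
$$\ell(r):=\lim_{a\downarrow0}\frac{\mathbb P(\max X<a)}{2a^2}.$$
Under Assumption 2.1 on $U$, and for continuous rewards $g(x)$ of at most exponential growth, we prove the following.

- The stopping region expands for every non-decreasing reward exactly when $\beta$ is non-decreasing and $\ell$ is non-increasing on $(0,T]$ (Theorem 4.1).
- It expands for every reward exactly when $U$ is even and $\ell$ is non-increasing on $(0,T]$ (Theorem 4.4).
- If $U$ is convex, the condition on $\ell$ can be deleted from both statements (Theorem 5.2). For general $U$ it cannot (Section 6.3).

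Monotonicity is a common starting point for proving that a stopping boundary is continuous [5]. For time-inhomogeneous diffusions, Milazzo [17, Theorem 4.1] obtains it when the reward is non-decreasing and the drift is non-increasing in time at every point. No bridge satisfies this hypothesis, because below the pin the drift tends to $+\infty$. His Theorem 4.2 weakens the hypothesis at the price of an inequality for the derivatives of the value function. He verifies that inequality for the Brownian bridge with a convex non-decreasing reward [17, Section 7.2]. That example prompted our question. It turns out that the Brownian bridge needs neither convexity nor monotonicity of the reward. More generally, for convex $U$ and non-decreasing rewards, Milazzo's drift condition needs to be checked only on the line $x=0$, where it is also necessary.

The other works on bridges known to us concern particular rewards. Linear, power and exponential rewards for the Brownian bridge are treated in [20], [7] and [6]. Power rewards for Bessel bridges are treated in [11], and linear rewards for further bridges in [4], [1] and [2]. The last two papers deal with Ornstein–Uhlenbeck and Gauss–Markov bridges, whose boundaries need not be monotone. We have not found an earlier characterisation of the bridges for which monotonicity holds over a whole class of rewards.

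Our proof compares two bridges of different lengths by a different method on each side of the pin. Above the pin we drive them with the same Brownian motion, as in [17, Lemma 3.1]. The ordering of the drifts that this requires is a form of total positivity in time and space, a theme that goes back to Karlin [13]. Below the pin this ordering fails. There we transform both bridges into local martingales and synchronise their quadratic variations, using the time-change coupling of Hobson [10] and Janson and Tysk [12]. The two comparisons are joined by a derivative argument at the pin, and this is where $\ell$ enters. Necessity follows from explicit test rewards, and evenness of $U$ from Marchenko's uniqueness theorem [16].

All our equivalences concern classes of rewards: an individual reward may have a monotone stopping region even if our conditions fail. We do not assume that the stopping region is bounded by a single curve, either in the theorems or for the test rewards.

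Section 2 sets up the problem, and Section 3 proves the two comparison principles. The characterisations are in Section 4. Section 5 treats convex potentials, and Section 6 gives examples.

## 2. The problem and background results

The following is assumed throughout.

**Assumption 2.1.** The function $U\in C^\infty(\mathbb R)$ is bounded below, and each of its derivatives has at most polynomial growth.

For $r>0$ and $x\in\mathbb R$, let $\mathbb P_{r,x}$ be the law of a Brownian bridge $(X_s)_{s\le r}$ from $x$ to $0$, weighted by the density $\exp(-\int_0^rU(X_s)\,ds)/Z(r,x)$. Here
$$Z(r,x):=\mathbb E\exp\Big(-r\int_0^1U\big(x(1-s)+\sqrt r\,\omega_s\big)ds\Big),\tag{2.1}$$
and $\omega$ is a standard Brownian bridge. By Girsanov's theorem, these laws are the bridges of the diffusion with drift $\alpha$ when $U=(\alpha'+\alpha^2)/2$; see, e.g., [3]. Adding a constant to $U$ does not change them, so in the proofs we take $U\ge0$.

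Let $\varphi_r$ be the centred Gaussian density with variance $r$, and set
$$h(r,x):=\varphi_r(x)Z(r,x),\qquad m:=\partial_x\log h,\qquad \mathcal L:=-\partial_r+\tfrac12\partial_{xx}+m\,\partial_x .$$
The function $h$ is smooth and positive on $(0,\infty)\times\mathbb R$, and $\partial_rh=\frac12\partial_{xx}h-Uh$. The law $\mathbb P_{r,x}$ is the $h$-transform of Brownian motion killed at rate $U$, so that
$$dX_s=m(r-s,X_s)\,ds+dW_s,\qquad s<r.\tag{2.2}$$
Since $m$ is smooth, pathwise uniqueness holds. In particular, solutions with the same $r$ and $W$ are ordered like their starting points. We write $H$ for the first hitting time of $0$. As for the Brownian bridge, $H<r$ almost surely.

A *reward* is a continuous function $g:\mathbb R\to\mathbb R$ with $|g(x)|\le Ce^{C|x|}$ for some $C$. We define
$$V(r,x):=\sup_{\tau\le r}\mathbb E_{r,x}[g(X_\tau)],$$
where $\tau$ ranges over the stopping times of $X$, and we put $V(0,0):=g(0)$. The variable $r$ is the remaining time. For a fixed horizon $T\in(0,\infty)$, the drift, value function and stopping region in calendar time are
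$$\mu(t,x):=m(T-t,x),\qquad v(t,x):=V(T-t,x),$$
$$\mathcal D:=\{(t,x)\in[0,T)\times\mathbb R: v(t,x)=g(x)\}.$$

We call $\mathcal D$ *monotone on* $J\subseteq\mathbb R$ if $(t,x)\in\mathcal D$ and $x\in J$ imply $(t',x)\in\mathcal D$ for all $t'\in(t,T)$. When $J=\mathbb R$ we simply call it *monotone*. If $\mathcal D=\{x\ge b(t)\}$, this means that the boundary $b$ is non-increasing.

Let $\hat g(x)$ be the maximum of $g$ over the closed interval with endpoints $0$ and $x$.

**Proposition 2.2.** *Let $g$ be a reward.*

1. *$V$ is continuous on $(0,\infty)\times\mathbb R$ and smooth on $\{V>g\}$, and $V(r,0)\to g(0)$ as $r\downarrow0$. The process $V(r-s,X_s)$ is a supermartingale, and it is a martingale up to the first time at which $V=g$. In particular,*
$$V(r',x)\ge\mathbb E_{r',x}[V(r,X_{r'-r})],\qquad 0<r<r'.\tag{2.3}$$
2. *$V\ge\hat g$, and the rewards $g$ and $\hat g$ have the same value function.*
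3. *$V(r,\cdot)$ is quasi-convex, that is, $V(r,x_2)\le V(r,x_1)\vee V(r,x_3)$ whenever $x_1<x_2<x_3$. If $g$ is non-decreasing, then so is $V(r,\cdot)$.*

*Proof.* (1) Rescaling as in (2.1) expresses $V$ as a supremum over the stopping times of $\omega$, a family that does not depend on $(r,x)$. The continuity statements follow by dominated convergence, uniformly over this family. The martingale properties are standard [18, Section 2]. On a small rectangle in $\{V>g\}$ they identify $V$ with the classical solution of $\mathcal Lu=0$ that has the same boundary values, and this solution is smooth [8, Chapter 3].

(2) The bridge visits every point between $x$ and $0$, so $V\ge\hat g$. Hence, for every $\tau$,
$$\mathbb E_{r,x}[\hat g(X_\tau)]\le\mathbb E_{r,x}[V(r-\tau,X_\tau)]\le V(r,x).$$

(3) The transition kernels $P$ of (2.2) between times before $r$ are totally positive [15]. We use their variation diminishing property [14, Chapter 5, Theorem 3.1]: the function $P\psi-c$ has no more sign changes than $\psi-c$, and if it has equally many, the signs occur in the same order. If $\psi$ is quasi-convex, the signs of $\psi-c$ form a subsequence of $(+,-,+)$. Thus $P\psi-c$ never shows the pattern $(-,+,-)$, and $P\psi$ is quasi-convex.

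The function $\hat g$ is quasi-convex, and so is a maximum of quasi-convex functions. By backward induction, the value of the problem with reward $\hat g$ and stopping dates $jr/n$, $0\le j\le n$, is quasi-convex. These values converge pointwise to $V(r,\cdot)$ by dominated convergence. The last assertion follows from the ordering of solutions of (2.2). ∎

We now introduce the two functions in our criterion. The first is the drift at the pin. Differentiating (2.1) gives
$$\beta(r):=m(r,0)=\partial_x\log Z(r,0)=-\tfrac12U'(0)\,r+o(r),\qquad r\downarrow0.\tag{2.4}$$

For the second, let $a\ge0$ and $x\le a$, and put
$$Z_a(r,x):=\mathbb E\exp\Big(-\int_0^rU(a-R_s)\,ds\Big),$$
where $R$ is a three-dimensional Bessel bridge of length $r$ from $a-x$ to $a$. We use three classical facts about these bridges (see [19, Chapters XI–XII]):

- their laws depend weakly continuously on the endpoints;
- with positive endpoints, they are Brownian bridges conditioned to stay positive;
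- with a positive starting point and final point $0$, they are Brownian motions conditioned to hit $0$ for the first time at time $r$.

By the first fact and scaling, $Z_a(r,x)$ is jointly continuous in $(a,r,x)$. The second fact and the reflection principle give, for $a>0$,
$$q_a(r,x):=\mathbb P_{r,x}(\max X<a)=\big(1-e^{-2a(a-x)/r}\big)\frac{Z_a(r,x)}{Z(r,x)}.\tag{2.5}$$
The following limits therefore exist, locally uniformly in the remaining variables:
$$k(r,x):=\lim_{a\downarrow0}\frac{q_a(r,x)}{2a}=\frac{|x|}{r}\,\frac{Z_0(r,x)}{Z(r,x)},\qquad x\le0,$$
$$\lambda_a(r):=\lim_{x\uparrow a}\frac{q_a(r,x)}{a-x}=\frac{2a}{r}\,\frac{Z_a(r,a)}{Z(r,a)},\qquad a>0,$$
$$\ell(r):=\lim_{a\downarrow0}\frac{q_a(r,0)}{2a^2}=\frac{Z_0(r,0)}{rZ(r,0)}=\lim_{x\uparrow0}\frac{k(r,x)}{|x|}=\lim_{a\downarrow0}\frac{\lambda_a(r)}{2a}.\tag{2.6}$$
Splitting the path at $H$ and using the third fact, we also obtain
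$$\mathbb P_{r,x}(H\in ds)=\frac{k(s,x)\,h(s,x)\,h(r-s,0)}{h(r,x)}\,ds,\qquad x<0,\quad 0<s<r.\tag{2.7}$$

**Proposition 2.3.** *On $(0,\infty)\times(-\infty,0)$ the function $k$ is smooth, $\mathcal Lk=0$ and $\partial_xk<0$.*

*Proof.* By the Markov property, $q_a(r-s,X_s)$ is a martingale up to the exit from any compact rectangle in this domain. Locally uniform convergence passes this property to $k$. As in Proposition 2.2(1), it follows that $k$ is a smooth solution of $\mathcal Lk=0$.

Each $q_a$ is non-increasing in $x$, so $w:=-\partial_xk\ge0$. Moreover, $\mathcal Lw+(\partial_xm)w=0$. If $w$ vanished at some $(r,x)$, the strong maximum principle [8, Chapter 2] would make $k(r,\cdot)$ constant. This is impossible, since $k(r,\cdot)$ is positive and tends to $0$ at the pin. ∎

## 3. Two comparison principles

The first principle says that monotonicity of the drift at the pin spreads to all higher levels.

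**Lemma 3.1.** *Suppose that $\beta$ is non-decreasing on $(0,T]$. Let $0<r<r'\le T$ and $x\ge0$. Then $m(r,x)\le m(r',x)$. Moreover, if $X$ and $X'$ are the bridges from $x$ of lengths $r$ and $r'$ driven by the same Brownian motion, then $X\le X'$ until $X$ hits $0$.*

*Proof.* Put $d=r'-r$ and $Q(u,y):=h(u,y)/h(u+d,y)$ for $0<u\le r$. Then
$$-\partial_uQ+\tfrac12\partial_{yy}Q+m(u+d,y)\,\partial_yQ=0,$$
$$\partial_yQ(u,0)=Q(u,0)\big(\beta(u)-\beta(u+d)\big)\le0.$$
Fix $y>x$. Let $Y$ be the bridge of length $r'$ from $y$. Let $\bar X$ solve the same equation with the same Brownian motion, but started from $x$ and reflected upwards at $0$. Let $\theta$ be their first meeting time. Up to $\theta$ we have $0\le\bar X\le Y$, so $\bar X$ does not explode and $\theta$ is at most the first zero $H^Y$ of $Y$.

For $s<r$, the ratio $Q(r-s,Y_s)/Q(r,y)$ is the density process of $\mathbb P_{r,y}$ with respect to $\mathbb P_{r',y}$. It is therefore a martingale, and
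$$\mathbb E[Q(r-s,Y_s);\theta>s]\le\mathbb E[Q(r-s,Y_s);H^Y>s]=Q(r,y)\,\mathbb P_{r,y}(H>s).$$
The right-hand side tends to $0$ as $s\uparrow r$. By Itô's formula, $Q(r-s,\bar X_s)$ stopped at $\theta$ is a non-negative local supermartingale. Consequently,
$$Q(r,x)\ge\lim_{s\uparrow r}\mathbb E[Q(r-\theta,Y_\theta);\theta\le s]=Q(r,y).$$
Thus $m(r,x)-m(r',x)=\partial_x\log Q(r,x)\le0$.

Applying this to each pair of lengths $(r-s,r'-s)$, we find that, until $X$ hits $0$,
$$\frac{d}{ds}(X_s-X'_s)\le m(r'-s,X_s)-m(r'-s,X'_s).$$
Gronwall's lemma, applied pathwise, gives $X\le X'$. ∎

Below the pin we use the clock
$$A_s:=\int_0^s\big(\partial_xk(r-u,X_u)\big)^2du,\qquad s\le H.$$
By Proposition 2.3 it is strictly increasing. No monotonicity assumption is needed for the second principle.

**Lemma 3.2.** *Let $0<r<r'$ and $x,x'<0$ satisfy $k(r,x)=k(r',x')=y$. Let $B$ be a Brownian motion started from $y$ and stopped at its first zero $\zeta$. There are continuous processes $(\rho_u,\xi_u)_{u\le\zeta}$ and $(\rho'_u,\xi'_u)_{u\le\zeta}$, adapted to $B$, with the following properties.*

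1. *They are copies of $(r-s,X_s)_{s\le H}$ under $\mathbb P_{r,x}$ and of $(r'-s,X_s)_{s\le H}$ under $\mathbb P_{r',x'}$, each parametrised by its own clock $u=A_s$.*
2. *For all $u\le\zeta$ we have $k(\rho_u,\xi_u)=k(\rho'_u,\xi'_u)=B_u$ and $\rho_u\le\rho'_u$.*

*Proof.* Under $\mathbb P_{r,x}$, the process $k(r-s,X_s)$ is a positive local martingale on $[0,H)$ with quadratic variation $A$. It tends to $0$ at $H$, so $A_H<\infty$. By the Dambis–Dubins–Schwarz theorem it equals $B_{A_s}$ for a stopped Brownian motion $B$, with $\zeta=A_H$.

The map $(r,x)\mapsto(r,k(r,x))$ is a diffeomorphism of $(0,\infty)\times(-\infty,0)$ onto an open set. Write its inverse as $(r,y)\mapsto(r,\chi(r,y))$. In the new clock, the position $\xi$ and the remaining time $\rho$ satisfy
$$\xi_u=\chi(\rho_u,B_u),\qquad\frac{d\rho_u}{du}=-\big(\partial_y\chi(\rho_u,B_u)\big)^2,\qquad\rho_0=r.$$
This ordinary differential equation is locally Lipschitz in $\rho$. Hence $(\rho,\xi)$ is a non-anticipating functional of $B$, defined up to $\zeta$ for almost every path.

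The same holds from $(r',x')$, with the same equation and initial value $r'$. Apply both functionals to a single $B$. By uniqueness the two solutions cannot cross, so $\rho\le\rho'$. ∎

**Remark 3.3.** Suppose that $F$ is bounded and continuous, and that $F(r-s,X_s)$ is a supermartingale. By optional sampling it remains one after the time change. The time-changed process is adapted to $B$, so it is also a supermartingale in the filtration of $B$. The same applies to a martingale property up to a hitting time. We can therefore use these properties for both processes in Lemma 3.2 at once.

## 4. Main results

**Theorem 4.1.** *Under Assumption 2.1, the following are equivalent.*

- **(a)** *$\beta$ is non-decreasing and $\ell$ is non-increasing on $(0,T]$.*
- **(b)** *For every reward, $\mathcal D$ is monotone on $[0,\infty)$.*
- **(c)** *For every non-decreasing reward and every $x\ge0$, the map $t\mapsto v(t,x)$ is non-increasing on $[0,T)$.*
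- **(d)** *For every non-decreasing reward, $\mathcal D$ is monotone.*

*If (a) fails, then (b), (c) and (d) fail for some bounded, Lipschitz, non-decreasing reward.*

Sufficiency of (a) rests on the next proposition, and necessity on Lemma 4.3.

**Proposition 4.2.** *Assume (a). Let $g$ be a reward, $x\ge0$ and $0<r<r'\le T$. If $V(r,y)<V(r,x)$ for some $y<x$, then $V(r,x)\le V(r',x)$.*

*Proof.* By Proposition 2.2(2) we may take $g=\hat g$ and $g(0)=0$. In Steps 1–4 we also suppose that $g$ equals a constant $\Lambda>0$ outside a compact interval. Then $0\le V\le\Lambda$, and $V=\Lambda$ outside that interval.

*Step 1: the increasing part of $V$.* Define the continuous functions
$$\underline V(r):=\min_yV(r,y),\qquad F(r,x):=\min_{y\ge x}V(r,y),\qquad G(r,x):=\underline V(r)\vee g(x\vee0).$$
Then $F\ge G$, and $F$ is non-decreasing in $x$. By (2.3), $\underline V$ and $G$ are non-decreasing in $r$. If $x_*$ minimises $V(r,\cdot)$, quasi-convexity gives
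$$F(r,x)=V(r,x\vee x_*).\tag{4.1}$$
We record three properties of $F$.

First, $F(r-s,X_s)$ is a supermartingale. Indeed, for $y\ge x$ the ordered solutions $X^y\ge X^x$ of (2.2) satisfy
$$V(r,y)\ge\mathbb E[V(r-s,X^y_s)]\ge\mathbb E[F(r-s,X^x_s)].$$
It remains to minimise over $y$ and use the Markov property.

Second, this process is a martingale up to the first time $\sigma$ at which $F=G$. By Proposition 2.2(1) and continuity, it suffices to check that $F=V>g$ on $\{F>G\}$. At such a point $x>x_*$, so $F=V$. If $x\ge0$, then $V>G\ge g$. If $x<0$, then $g(x)\le g(x_*)\le\underline V(r)<V(r,x)$.

Third, $F(r,\cdot)$ is differentiable at $0$. The bridge reaches $\{g=\Lambda\}$ with positive probability, so $V(r,0)>0=g(0)$ and $V$ is smooth near $(r,0)$. The claim now follows from (4.1), because $\partial_xV(r,0)=0$ if $x_*=0$.

Since $0\le F(r,0)\le V(r,0)$, the function $F(\cdot,0)$ is continuous on $[0,T]$ if we set $F(0,0):=0$. Let
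$$M:=\max_{0\le r\le r'\le T}\big(F(r,0)-F(r',0)\big)\ge0.$$

*Step 2: comparison above the pin.* We claim that
$$F(r,x)-F(r',x)\le M,\qquad x\ge0,\quad 0<r<r'\le T.\tag{4.2}$$
Take $X$ and $X'$ as in Lemma 3.1, and let $\theta=\sigma\wedge H$, with both times computed for $X$. By Step 1 and the inequality $X_\theta\le X'_\theta$,
$$F(r,x)-F(r',x)\le\mathbb E\big[F(r-\theta,X_\theta)-F(r'-\theta,X_\theta)\big].$$
If $\theta=\sigma$, the integrand is at most $G(r-\theta,X_\theta)-G(r'-\theta,X_\theta)\le0$. Otherwise $X_\theta=0$ and the integrand is at most $M$. This proves (4.2).

*Step 3: comparison below the pin.* Suppose that $M>0$, and let $(r,r')$ attain the maximum. Then $0<r<r'$. Choose $\varepsilon\in(0,r)$ such that $F(u,0)\le M/2$ for $u\le\varepsilon$.

For small $y>0$, let $x,x'<0$ solve $k(r,x)=k(r',x')=y$. By (2.6),
$$x=-\frac y{\ell(r)}+o(y),\qquad x'=-\frac y{\ell(r')}+o(y).\tag{4.3}$$
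Use the coupling of Lemma 3.2. Let $\theta$ be the first time at which $F(\rho,\xi)=G(\rho,\xi)$, capped at $\zeta$. By Step 1 and Remark 3.3,
$$F(r,x)-F(r',x')\le\mathbb E\big[F(\rho_\theta,\xi_\theta)-F(\rho'_\theta,\xi'_\theta)\big].$$
If $\theta<\zeta$, then $\xi_\theta<0$ and the integrand is at most $\underline V(\rho_\theta)-\underline V(\rho'_\theta)\le0$. If $\theta=\zeta$, both positions are $0$ and $\rho_\zeta\le\rho'_\zeta$. The integrand is then at most $M$, and at most $M/2$ when $\rho_\zeta\le\varepsilon$. Hence
$$F(r,x)-F(r',x')\le M-\tfrac M2\,\mathbb P_{r,x}(H\ge r-\varepsilon)\le M-\gamma y\tag{4.4}$$
for some $\gamma>0$ and all small $y$. The last inequality follows from (2.6), (2.7) and (4.3).

*Step 4: joining the two sides.* For the same pair $(r,r')$, put $p=\partial_xF(r,0)$ and $p'=\partial_xF(r',0)$. Both are non-negative. Equality holds in (4.2) at $x=0$, so $p\le p'$. On the other hand, (4.3), (4.4) and $\ell(r')\le\ell(r)$ give
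$$\frac p{\ell(r)}\ge\frac{p'}{\ell(r')}+\gamma>\frac{p'}{\ell(r)}.$$
This is a contradiction, so $M=0$.

Now let $x,y,r,r'$ be as in the statement. By quasi-convexity, $V(r,y)<V(r,x)$ implies $V(r,x)=F(r,x)$. Then (4.2) gives $V(r,x)\le F(r',x)\le V(r',x)$.

*Step 5: general rewards.* Let $g_n$ equal $g$ on $[-n,n]$, equal $1+\max\{g(-n),g(n)\}$ for $|x|\ge n+1$, and be affine on the two remaining intervals. Steps 1–4 apply to $g_n$. These rewards share one exponential bound, so their value functions $V_n$ converge pointwise to $V$. If $V(r,y)<V(r,x)$, the same holds for $V_n$ when $n$ is large. Thus $V_n(r,x)\le V_n(r',x)$, and we let $n\to\infty$. ∎

We now construct the test rewards. Fix $a>0$, $K>0$ and $c\in\mathbb R$, and put
$$\psi(x):=(x-a)-c(x-a)^2.$$
Let $g_\delta$ be the continuous function that equals $-K$ on $(-\infty,a-2\delta]$, is affine on $[a-2\delta,a-\delta]$, equals $\psi$ on $[a-\delta,a+\delta]$, and is constant on $[a+\delta,\infty)$. For small $\delta>0$ it is bounded, Lipschitz and non-decreasing, with $g_\delta(0)=-K$ and $g_\delta(a)=0$. Let $V_\delta$ be its value function.

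**Lemma 4.3.** *Let $r>0$.*

1. *If $m(r,a)>c$ or $K\lambda_a(r)<1$, then $V_\delta(r,a)>0$ for all small $\delta$.*
2. *If $m(r,a)<c$ and $K\lambda_a(r)>1$, then $V_\delta(r,a)=0$ for all small $\delta$.*

*Proof.* Note that $\mathcal L\psi(r,a)=m(r,a)-c$.

(1) If $m(r,a)>c$, Itô's formula shows that stopping on exit from a small neighbourhood of $(r,a)$ has a positive expected reward.

Suppose instead that $K\lambda_a(r)<1$. For small $\varepsilon<\delta$, let $\theta$ be the exit time from $(a-\varepsilon,a+\varepsilon)$, capped at $\varepsilon$. The drift is locally bounded, so each event $\{X_\theta=a\pm\varepsilon\}$ has probability tending to $1/2$ as $\varepsilon\downarrow0$. If $X_\theta\ge a$, stop at $\theta$. Otherwise stop at the next visit to $a$, or at time $r$ if there is none. By (2.5), the expected reward is
$$\mathbb E[\psi(X_\theta);X_\theta\ge a]-K\,\mathbb E[q_a(r-\theta,X_\theta);X_\theta<a]=\tfrac\varepsilon2\big(1-K\lambda_a(r)\big)+o(\varepsilon).$$
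This is positive for small $\varepsilon$.

(2) Choose $\eta\in(0,r)$ so small that $\mathcal L\psi\le-\eta$ on $[r-\eta,r]\times[a-\eta,a+\eta]$ and
$$Kq_a(u,a-\varepsilon)\ge(1+\eta)\varepsilon,\qquad u\in[r-\eta,r],\quad 0<\varepsilon\le\eta.$$
Then fix $\varepsilon\le\eta$ so small that $\psi$ is increasing on $I:=[a-\varepsilon,a+\varepsilon]$ and
$$\psi(a-\varepsilon)>-(1+\eta)\varepsilon,\qquad\psi(a+\varepsilon)-\psi(a-\varepsilon)\le\eta^2.$$
On the rectangle $[r-\eta,r]\times I$, the function $\Psi(u,x):=\psi(x)+\eta(r-u)$ satisfies $\mathcal L\Psi\le0$.

For small $\delta$ we have $g_\delta\le\psi$ on $I$, because $-K<\psi(a-\varepsilon)$ and the slope of the affine piece tends to infinity. On the sides $x=a+\varepsilon$ and $u=r-\eta$ of the rectangle, $V_\delta\le\sup g_\delta=\psi(a+\delta)\le\Psi$. On the side $x=a-\varepsilon$,
$$V_\delta(u,a-\varepsilon)\le\psi(a+\delta)-Kq_{a-2\delta}(u,a-\varepsilon).$$
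As $\delta\downarrow0$, the right-hand side converges uniformly in $u$ to $-Kq_a(u,a-\varepsilon)$, which is at most $-(1+\eta)\varepsilon<\psi(a-\varepsilon)$. So $V_\delta\le\Psi$ on this side too when $\delta$ is small.

Start from $(r,a)$ and stop on reaching one of these three sides or the set $\{V_\delta=g_\delta\}$. Up to that time $V_\delta$ is a martingale and $\Psi$ a supermartingale along the path, and at that time $V_\delta\le\Psi$. Therefore $0\le V_\delta(r,a)\le\Psi(r,a)=0$. ∎

*Proof of Theorem 4.1.* Throughout, $0<r<r'\le T$.

*(a) implies (b).* Let $x\ge0$, and suppose that $V(r',x)=g(x)<V(r,x)$. By Proposition 4.2, $V(r,y)\ge V(r,x)>g(x)$ for all $y<x$. For $y\ge x$ we have $V(r,y)\ge\hat g(y)\ge g(x)$. Under $\mathbb P_{r',x}$ the variable $X_{r'-r}$ has a positive density. Hence (2.3) gives $V(r',x)>g(x)$, a contradiction.

*(a) implies (c).* Here $V(r,\cdot)$ is non-decreasing. So either Proposition 4.2 applies at $x$, or $x$ minimises $V(r,\cdot)$ and (2.3) applies. In both cases $V(r,x)\le V(r',x)$.

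*Each of (b) and (c) implies (d).* Only levels $x<0$ remain to be considered. If $g(y)>g(x)$ for some $y$, stop at the first visit to $y$, or at time $r$ if there is none. Since $g(0)\ge g(x)$, this gives $V(r,x)>g(x)$. Thus $(t,x)\in\mathcal D$ if and only if $g(x)=\sup g$, which does not depend on $t$.

*(d) implies (a).* Suppose that $\beta(r)>\beta(r')$. Choose $a>0$ and $c$ with $m(r,a)>c>m(r',a)$, and then $K$ with $K\lambda_a(r')>1$. Suppose instead that $\ell(r)<\ell(r')$. By (2.6) we can choose $a>0$ and $K$ with $K\lambda_a(r)<1<K\lambda_a(r')$, and then $c>m(r',a)$. In either case Lemma 4.3 shows that, for $g=g_\delta$ with $\delta$ small,
$$(T-r',a)\in\mathcal D,\qquad(T-r,a)\notin\mathcal D.$$
This reward violates (b), (c) and (d). ∎

Requiring monotonicity for all rewards forces the bridge to be symmetric, however short the horizon.

**Theorem 4.4.** *Under Assumption 2.1, $\mathcal D$ is monotone for every reward if and only if $U$ is even and $\ell$ is non-increasing on $(0,T]$.*

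*Proof.* If $U$ is even, then $\beta\equiv0$ and $-X$ is a bridge with the same potential. Sufficiency follows by applying Theorem 4.1(b) to $g$ and to $g(-\,\cdot)$.

Conversely, suppose that $\mathcal D$ is monotone for every reward. Then condition (a) holds for both $X$ and $-X$. So $\ell$ is non-increasing, and both $\beta$ and $-\beta$ are non-decreasing. By (2.4), $\beta\equiv0$ on $(0,T]$, that is, $\partial_xh(r,0)=0$ there.

Consider the operators $-\frac12\frac{d^2}{dx^2}+U(\pm x)$ on $[0,\infty)$, with the Neumann condition at $0$. Let $p^\pm_r(x,y)$ be their heat kernels and $\nu^\pm$ their spectral measures, so that
$$p^\pm_r(0,0)=\int e^{-r\lambda}\,\nu^\pm(d\lambda).$$
Let $0<\varepsilon<r\le T$. Since $\partial_xh(\cdot,0)=0$, Itô's formula shows that
$$h(r-s,\pm|W_s|)\exp\Big(-\int_0^sU(\pm|W_u|)\,du\Big),\qquad s\le r-\varepsilon,$$
is a bounded martingale. Taking expectations and letting $\varepsilon\downarrow0$, we get
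$$h(r,0)=\lim_{\varepsilon\downarrow0}\int_0^\infty p^\pm_{r-\varepsilon}(0,y)\,h(\varepsilon,\pm y)\,dy=\tfrac12p^\pm_r(0,0).$$
The Laplace transforms of $\nu^+$ and $\nu^-$ thus agree on $(0,T]$. By analyticity they agree on $(0,\infty)$, so $\nu^+=\nu^-$.

Marchenko's theorem [16] (see also [9]) states that the spectral measure of a half-line Schrödinger operator determines its potential. It applies to the Neumann condition and to continuous potentials that are bounded below. Hence $U(x)=U(-x)$ for all $x\ge0$. ∎

Pinning the same diffusion at a point $z$ amounts to replacing $U$ by $U(z+\cdot)$. This leads to a characterisation of the Brownian bridge.

**Corollary 4.5.** *Let Assumption 2.1 hold and fix $T>0$. The stopping region is monotone for every reward and every pinning point if and only if $U$ is constant, that is, if and only if the bridges are Brownian.*

*Proof.* A function that is symmetric about every point is constant. Conversely, a constant potential has $\ell(r)=1/r$. Now apply Theorem 4.4. ∎

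## 5. The case of convex potentials

In this section we give a condition on $U$ under which the requirement on $\ell$ follows from the one on $\beta$.

**Proposition 5.1.** *Suppose that $3U'(x)+xU''(x)\le0$ for $x\le0$ and that $\beta$ is non-decreasing on $(0,T]$. Then $r\mapsto r\ell(r)$ is non-increasing on $(0,T]$, and so is $r\mapsto k(r,x)$ for each $x<0$.*

*Proof.* *Step 1: scaling.* Put $N(x):=2U(x)+xU'(x)$, which is non-increasing on $(-\infty,0]$. Let $S:=2r\partial_r+x\partial_x$. Differentiating $Z(\gamma^2r,\gamma x)$ at $\gamma=1$ in (2.1) gives
$$\Theta(r,x):=S\log Z(r,x)=-\mathbb E_{r,x}\int_0^rN(X_s)\,ds.$$
By the Markov property, $\mathcal L\Theta=N$. By (2.4) and the assumption on $\beta$,
$$\partial_x\Theta(r,0)=2r\beta'(r)+\beta(r)\ge0,\qquad r\le T.\tag{5.1}$$

We also need a growth bound. By Jensen's inequality, $-\log Z(r,x)$ is bounded by a polynomial in $|x|$, uniformly in $r\le T$. Moreover,
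$$\mathbb P_{r,x}(\max|X|>|x|+u)\le\frac{2e^{-2u^2/T}}{Z(r,x)}.$$
Each moment of $\max|X|$ is therefore polynomially bounded in $x$. Hence, for some $C$ and $n$,
$$|\Theta(r,x)|\le Cr(1+|x|^n),\qquad r\le T.\tag{5.2}$$

For $x<0$, let $Y$ be the negative of a three-dimensional Bessel bridge of length $r$ from $|x|$ to $0$, with its law weighted by $\exp(-\int_0^rU(Y_s)ds)/Z_0(r,x)$. The weight is bounded, so $\max|Y|$ has moments of all orders. The same scaling argument gives
$$S\log Z_0(r,x)=-\mathbb E\int_0^rN(Y_s)\,ds.$$
Before weighting, the drift of $Y$ is $\partial_x\log(|x|\varphi_r(x))$, evaluated at $(r-s,Y_s)$. The weight adds $\partial_x\log Z_0$. Thus
$$dY_s=\Big(m+\frac{\partial_xk}{k}\Big)(r-s,Y_s)\,ds+dW_s.$$

*Step 2: comparison.* Let $\bar X$ solve (2.2) from $x$ with this $W$, reflected downwards at $0$. On any interval where $\bar X<Y$, the reflection is inactive. Since $\partial_xk<0$, on such an interval
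$$\frac d{ds}(Y_s-\bar X_s)\le m(r-s,Y_s)-m(r-s,\bar X_s).$$
Gronwall's lemma gives $Y\le\bar X\le0$ on $[0,r)$.

By (5.1) and Itô's formula, $\Theta(r-s,\bar X_s)-\int_0^sN(\bar X_u)du$ is a local supermartingale. By (5.2) it is dominated by a polynomial in $\max|Y|$, and its first term tends to $0$ as $s\uparrow r$. Therefore
$$\Theta(r,x)\ge-\mathbb E\int_0^rN(\bar X_s)\,ds\ge-\mathbb E\int_0^rN(Y_s)\,ds.$$
In other words, $S\log(Z_0/Z)\le0$ on $(0,T]\times(-\infty,0)$.

It follows that $r\mapsto(Z_0/Z)(r,x\sqrt r)$ is non-increasing for each $x<0$. Letting $x\uparrow0$ proves the claim for $r\ell(r)$. Finally,
$$2r\,\partial_r\log k=-1+S\log(Z_0/Z)-x\,\partial_x\log k<0,$$
because $x$ and $\partial_xk$ are both negative. ∎

**Theorem 5.2.** *Let $U$ be convex and satisfy Assumption 2.1. The following are equivalent.*

1. *The map $t\mapsto\mu(t,0)$ is non-increasing on $[0,T)$.*
2. *For every non-decreasing reward and every $x\in\mathbb R$, the map $t\mapsto v(t,x)$ is non-increasing on $[0,T)$.*
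3. *For every non-decreasing reward, $\mathcal D$ is monotone.*

*Moreover, $\mathcal D$ is monotone for every reward if and only if $U$ is even.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Theorem 4.1.

Assume (1), so that $\beta$ is non-decreasing. Then (2.4) gives $U'(0)\le0$. By convexity, $U'(x)\le0$ and $xU''(x)\le0$ for $x\le0$. Hence Proposition 5.1 applies, condition (a) of Theorem 4.1 holds, and (2) follows for $x\ge0$.

Now let $x<0$. For a non-decreasing reward, replacing $\tau$ by $\tau\vee H$ cannot lower the payoff. Together with the supermartingale property, this gives
$$V(r,x)=\mathbb E_{r,x}[V(r-H,0)].$$
Let $r<r'\le T$. Since $k(r',x)\le k(r,x)$, there is $\tilde x\in[x,0)$ with $k(r,\tilde x)=k(r',x)$. Applying Lemma 3.2 to $(r,\tilde x)$ and $(r',x)$ yields
$$V(r,x)\le V(r,\tilde x)=\mathbb E[V(\rho_\zeta,0)]\le\mathbb E[V(\rho'_\zeta,0)]=V(r',x).$$
This proves (2).

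If $U$ is even, then $\beta\equiv0$, so $\ell$ is non-increasing by the argument above. The last assertion now follows from Theorem 4.4. ∎

## 6. Examples

### 6.1. The Brownian bridge

Here $\beta\equiv0$ and $\ell(r)=1/r$, so the stopping region is monotone for every reward. This removes both shape assumptions on the reward in [17, Section 7.2].

This case can also be checked directly with the classical time change used in [20]. Under $u=rs/(r-s)$, the bridge becomes $(x+W_u)/(1+u/r)$. By Proposition 2.2(2),
$$V(r,x)=\sup_{\tau\le\infty}\mathbb E\Big[\hat g\Big(\frac{x+W_\tau}{1+\tau/r}\Big)\Big],$$
where the argument of $\hat g$ is $0$ on $\{\tau=\infty\}$. As $r$ increases, this argument keeps its sign and moves away from $0$. Hence $V(\cdot,x)$ is non-decreasing for every reward and every $x$.

### 6.2. Ornstein–Uhlenbeck bridges

Take $\alpha(x)=\kappa(\bar x-x)$ with $\kappa>0$. Up to a constant, $U(x)=\kappa^2(x-\bar x)^2/2$, which is convex. The drift of the bridge is
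$$m(r,x)=-\kappa x\coth(\kappa r)+\kappa\bar x\tanh(\kappa r/2),$$
so $\beta(r)=\kappa\bar x\tanh(\kappa r/2)$. For every horizon, Theorem 5.2 gives the following classification.

- The stopping region is monotone for all non-decreasing rewards if and only if $\bar x\ge0$, that is, if and only if the pin is not above the long-term mean.
- It is monotone for all rewards if and only if the pin equals the long-term mean.

### 6.3. The condition on $\ell$ cannot be omitted

Let $U_n(x):=n^2(\cos(x/n)-1)$. These potentials are even and satisfy Assumption 2.1. They also satisfy $U_n(x)\ge-x^2/2$ and $U_n(x)\to-x^2/2$ as $n\to\infty$.

For a Brownian bridge $X$ from $0$ to $0$ of length $r<\pi$, the Fourier sine expansion gives
$$\mathbb E\exp\Big(\frac12\int_0^rX_s^2\,ds\Big)=\prod_{j\ge1}\Big(1-\frac{r^2}{\pi^2j^2}\Big)^{-1/2}=\Big(\frac r{\sin r}\Big)^{1/2}.$$
The three-dimensional Bessel bridge from $0$ to $0$ is the Euclidean norm of three independent such bridges, so for it the same expectation equals $(r/\sin r)^{3/2}$. By (2.6) and dominated convergence, the functions $\ell_n$ associated with $U_n$ satisfy
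$$\ell_n(r)\longrightarrow\frac1{\sin r},\qquad 0<r<\pi.$$
The limit is strictly increasing on $(\pi/2,\pi)$. So, for any $T>\pi/2$ and all large $n$, condition (a) of Theorem 4.1 fails.

In this example $\beta\equiv0$. By Lemma 3.1, the drift is therefore non-increasing in time at every level $x\ge0$. Nevertheless, Lemma 4.3 provides a bounded non-decreasing reward whose stopping region lies entirely above the pin and is not monotone.
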